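\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\KK}{\mathcal K}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\vuo}{\mathbin{\square}}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bJ}{\boldsymbol J}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bs}{\boldsymbol s}
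\newcommand{\bt}{\boldsymbol t}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\by}{\boldsymbol y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\begin{document}
\title{\sffamily A short convergence proof for a splitting algorithm\\
for systems of composite monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof of the theorem of D\~ung and V\~u on the splitting of
systems of composite monotone inclusions in real Hilbert spaces. A single
inequality gives the summability of the residuals, identifies the weak limit,
and yields all five strong convergence statements. The only result needed from
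monotone operator theory is that the resolvents in the algorithm exist. The
proof also shows that the errors in the first forward step need only be square
summable. An application to minimization problems is included.
\end{abstract}

\section{Introduction}

Consider a set-valued operator $A\colon\HH\to2^{\HH}$ on a real Hilbert space.
We write $\zer A=\{x\in\HH\mid 0\in Ax\}$ and define $A^{-1}$ by
$x\in A^{-1}u\Leftrightarrow u\in Ax$. The operator $A$ is called monotone when
\begin{equation}
\scal{x-y}{u-v}\geq0\quad\text{for all }u\in Ax\text{ and }v\in Ay,
\end{equation}
and maximally monotone when, in addition, it has no proper monotone extension.

If $A$ is maximally monotone and $C$ is monotone and Lipschitzian, a zero of
$A+C$ can be computed by the forward-backward-forward method of Tseng
\cite{Tseng}. Brice\~no-Arias and Combettes \cite{BAC} showed that this method
tolerates summable errors, and they applied it in a primal-dual space to solve
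$0\in Ax+L^*BLx$, where $L$ is linear. Parallel sums
$B\vuo D=(B^{-1}+D^{-1})^{-1}$ were brought into the model in \cite{CP}, and
coupled systems in \cite{Com}. Becker and Combettes \cite{BeC} then treated
inclusions of the type
\begin{equation}
0\in Ax+\big((M^*\circ B\circ M)\vuo(N^*\circ D\circ N)\big)x+Cx.
\end{equation}
D\~ung and V\~u \cite{DV} combined these features in the following problem.

\begin{problem}\label{prob}
Fix integers $m,s\geq1$. Throughout, $i$ ranges over $\{1,\ldots,m\}$ and $k$
over $\{1,\ldots,s\}$. The data are real Hilbert spaces
$\HH_i,\GG_k,\XX_k,\YY_k$, vectors $z_i\in\HH_i$ and $r_k\in\GG_k$, maximally
monotone operators $A_i$ on $\HH_i$, $B_k$ on $\YY_k$ and $D_k$ on $\XX_k$,
bounded linear operators
\[
L_{k,i}\colon\HH_i\to\GG_k,\qquad M_k\colon\GG_k\to\YY_k,\qquad
N_k\colon\GG_k\to\XX_k,
\]
and a monotone $\nu_0$-Lipschitzian operator $C=(C_1,\ldots,C_m)$ from
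$\HH=\bigoplus_i\HH_i$ to itself, where $\nu_0\geq0$. One seeks
$\overline x=(\overline x_i)_i\in\HH$ and
$\overline v=(\overline v_k)_k\in\bigoplus_k\GG_k$ such that, for all $i$ and $k$,
\begin{equation}\label{e:system}
\begin{cases}
z_i-\sum_kL_{k,i}^*\overline v_k\in A_i\overline x_i+C_i\overline x,\\[1mm]
\sum_iL_{k,i}\overline x_i-r_k\in(M_k^*\circ B_k\circ M_k)^{-1}\overline v_k
+(N_k^*\circ D_k\circ N_k)^{-1}\overline v_k.
\end{cases}
\end{equation}
The set of all such pairs is denoted by $\Omega$.
\end{problem}

The main result of \cite{DV}, Theorem~2.1 there, is the convergence of a
splitting algorithm for Problem~\ref{prob}. Its proof invokes
\cite[Theorem~2.4]{Com}, which rests on \cite[Theorem~2.5]{BAC}. One can shorten
this chain by applying \cite[Theorem~2.5]{BAC}, or the analysis of Svaiter
\cite{Sva}, directly in a product space. That is the shortest route we know of
in the literature. It still has three components that the present proof does
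without.
\begin{enumerate}
\item \emph{Maximality of a sum.} Weak cluster points are identified in
\cite{BAC} by combining the maximality of continuous monotone operators, the sum
theorem, and the weak-strong closedness of maximally monotone graphs. The
analyses in \cite{BuC,Le,Sva} also rely on the maximality of the sum. We apply
the basic inequality of the method once more, at the cluster point itself.
\item \emph{Comparison with an error-free step.} In \cite{BAC,Com,DV}, each
iteration is accompanied by an exact copy, and the two are compared through the
nonexpansiveness of the resolvents. In \cite{Sva}, Lipschitz continuity of the
iteration maps serves this purpose. We use the point of the graph that the
perturbed step already provides.
\item \emph{A separate argument for strong convergence.} The criteria in
\cite[Theorem~2.5(iii)]{BAC} concern the whole space and do not cover uniform
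monotonicity of one block. This case takes up Eqs.~(2.16)--(2.41) of \cite{Com}
and the second half of the proof in \cite{DV}. We read it off from a term of the
basic inequality that those proofs discard.
\end{enumerate}

Section~\ref{s:2} contains the theorem and its proof, followed by the sources of
the ideas used (Remark~\ref{r:credit}). Minimization problems are treated in
Section~\ref{s:3}.

\medskip
\noindent{\bf Notations.} Scalar products are written $\scal{\cdot}{\cdot}$, weak
convergence $\weakly$, and strong convergence $\to$. A \emph{modulus} is a
nondecreasing function $\phi\colon[0,+\infty[\,\to[0,+\infty]$ that vanishes only
at $0$; thus $\phi(t_n)\to0$ forces $t_n\to0$. An operator $A$ is uniformly
monotone at a point $x$ with $Ax\neq\varnothing$ if, for some modulus $\phi$,
\[
\scal{x-y}{u-v}\geq\phi(\|x-y\|)\quad\text{for all }y,\ u\in Ax,\ v\in Ay.
\]
By Minty's theorem \cite{Minty}, \cite[Theorem~21.1]{BC}, if $A$ is maximally
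monotone and $\gamma>0$, the resolvent $J_{\gamma A}=(\Id+\gamma A)^{-1}$ is
single-valued and defined everywhere. Apart from this, Section~\ref{s:2} uses
only the fact that a bounded sequence in a Hilbert space has a weakly convergent
subsequence.

\section{Algorithm and convergence}\label{s:2}

The statement below contains \cite[Theorem~2.1]{DV}, where the errors $a$ are
assumed to be absolutely summable. The algorithm is the same; we have only
grouped its assignments by type.

\begin{theorem}\label{t:main}
In Problem~\ref{prob}, assume that $\Omega\neq\varnothing$ and that
\begin{equation}\label{e:beta}
\beta=\nu_0+\sqrt{\lambda+\mu}>0,\quad\text{where}\quad
\lambda=\sum_{i,k}\|N_kL_{k,i}\|^2,\quad
\mu=\max_k\big(\|N_k\|^2+\|M_k\|^2\big).
\end{equation}
Take $\varepsilon\in\,]0,1/(\beta+1)[$, step sizes
$\gamma_n\in[\varepsilon,(1-\varepsilon)/\beta]$, and initial points
$x^i_{1,0}\in\HH_i$, $x^k_{2,0}\in\GG_k$, $v^k_{1,0}\in\XX_k$,
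$v^k_{2,0}\in\YY_k$. For $n=0,1,\ldots$, execute each of the following lines for
all $i$ or all $k$:
\begin{equation}\label{e:algo}
\left\lfloor
\begin{aligned}
s^i_{1,1,n}&=x^i_{1,n}-\gamma_n\big(C_i(x^1_{1,n},\ldots,x^m_{1,n})
 +\textstyle\sum_kL_{k,i}^*N_k^*v^k_{1,n}+a^i_{1,1,n}\big)\\
p^k_{1,2,n}&=x^k_{2,n}+\gamma_n\big(N_k^*v^k_{1,n}-M_k^*v^k_{2,n}+a^k_{1,2,n}\big)\\
s^k_{2,1,n}&=v^k_{1,n}+\gamma_n\big(\textstyle\sum_iN_kL_{k,i}x^i_{1,n}
 -N_kx^k_{2,n}+a^k_{2,1,n}\big)\\
s^k_{2,2,n}&=v^k_{2,n}+\gamma_n\big(M_kx^k_{2,n}+a^k_{2,2,n}\big)\\[2mm]
p^i_{1,1,n}&=J_{\gamma_nA_i}(s^i_{1,1,n}+\gamma_nz_i)+b^i_{1,1,n}\\
p^k_{2,1,n}&=s^k_{2,1,n}-\gamma_n\big(N_kr_k
 +J_{\gamma_n^{-1}D_k}(\gamma_n^{-1}s^k_{2,1,n}-N_kr_k)+b^k_{2,1,n}\big)\\
p^k_{2,2,n}&=s^k_{2,2,n}-\gamma_n\big(
 J_{\gamma_n^{-1}B_k}(\gamma_n^{-1}s^k_{2,2,n})+b^k_{2,2,n}\big)\\[2mm]
q^i_{1,1,n}&=p^i_{1,1,n}-\gamma_n\big(C_i(p^1_{1,1,n},\ldots,p^m_{1,1,n})
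 +\textstyle\sum_kL_{k,i}^*N_k^*p^k_{2,1,n}+c^i_{1,1,n}\big)\\
q^k_{1,2,n}&=p^k_{1,2,n}+\gamma_n\big(N_k^*p^k_{2,1,n}-M_k^*p^k_{2,2,n}+c^k_{1,2,n}\big)\\
q^k_{2,1,n}&=p^k_{2,1,n}+\gamma_n\big(\textstyle\sum_iN_kL_{k,i}p^i_{1,1,n}
 -N_kp^k_{1,2,n}+c^k_{2,1,n}\big)\\
q^k_{2,2,n}&=p^k_{2,2,n}+\gamma_n\big(M_kp^k_{1,2,n}+c^k_{2,2,n}\big)\\[2mm]
x^i_{1,n+1}&=x^i_{1,n}-s^i_{1,1,n}+q^i_{1,1,n},\qquad
x^k_{2,n+1}=x^k_{2,n}-p^k_{1,2,n}+q^k_{1,2,n}\\
v^k_{1,n+1}&=v^k_{1,n}-s^k_{2,1,n}+q^k_{2,1,n},\qquad
v^k_{2,n+1}=v^k_{2,n}-s^k_{2,2,n}+q^k_{2,2,n}.
\end{aligned}
\right.
\end{equation}
Each error term lies in the space of the line where it occurs. Assume that, as
sequences in $n$, the errors $a$ are square summable and the errors $b$ and $c$
are absolutely summable. Then, for all $i$ and $k$, we have the following.
\begin{enumerate}
\item\label{i} $\sum_n\|x^i_{1,n}-p^i_{1,1,n}\|^2<+\infty$ and
$\sum_n\|x^k_{2,n}-p^k_{1,2,n}\|^2<+\infty$.
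\item\label{ii} $\sum_n\|v^k_{1,n}-p^k_{2,1,n}\|^2<+\infty$ and
$\sum_n\|v^k_{2,n}-p^k_{2,2,n}\|^2<+\infty$.
\item\label{iii} There are weak limits $x^i_{1,n}\weakly\overline x_{1,i}$,
$x^k_{2,n}\weakly\overline x_{2,k}$, $v^k_{1,n}\weakly\overline v_{1,k}$,
$v^k_{2,n}\weakly\overline v_{2,k}$. With
$\overline x_1=(\overline x_{1,i})_i$, they satisfy
$M_k^*\overline v_{2,k}=N_k^*\overline v_{1,k}$ and
$\big(\overline x_1,(N_k^*\overline v_{1,k})_k\big)\in\Omega$.
\item\label{iv} If $A_i$ is uniformly monotone at $\overline x_{1,i}$, then
$x^i_{1,n}\to\overline x_{1,i}$.
\item\label{v} If $C$ is uniformly monotone at $\overline x_1$, then
$(x^1_{1,n},\ldots,x^m_{1,n})\to\overline x_1$.
\item\label{vi} If there is a modulus $\phi$ such that
$\scal{x-\overline x_1}{Cx-C\overline x_1}\geq\phi(\|x_i-\overline x_{1,i}\|)$
for every $x=(x_1,\ldots,x_m)\in\HH$, then $x^i_{1,n}\to\overline x_{1,i}$.
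\item\label{vii} If $D_k^{-1}$ is uniformly monotone at $\overline v_{1,k}$,
then $v^k_{1,n}\to\overline v_{1,k}$.
\item\label{viii} If $B_k^{-1}$ is uniformly monotone at $\overline v_{2,k}$,
then $v^k_{2,n}\to\overline v_{2,k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Vector notation.} Let $\GG,\XX,\YY$ be the Hilbert direct sums of the
$\GG_k,\XX_k,\YY_k$, and let $\KK=\HH\oplus\GG\oplus\XX\oplus\YY$. Write its
elements as $\bw=(x,v)=(x_1,x_2,v_1,v_2)$. Define
$T\colon\HH\oplus\GG\to\XX\oplus\YY$, together with its adjoint, by
\begin{align*}
Tx&=\Big(\big(\textstyle\sum_iN_kL_{k,i}x_1^i-N_kx_2^k\big)_k,\;(M_kx_2^k)_k\Big),\\
T^*v&=\Big(\big(\textstyle\sum_kL_{k,i}^*N_k^*v_1^k\big)_i,\;
(M_k^*v_2^k-N_k^*v_1^k)_k\Big),
\end{align*}
and set
\begin{align*}
\bP\bw&=\prod_i(A_ix_1^i-z_i)\times\prod_k\{0\}\times
\prod_k(D_k^{-1}v_1^k+N_kr_k)\times\prod_kB_k^{-1}v_2^k,\\
\bQ\bw&=(Cx_1,0,0,0)+\bS\bw,\qquad\text{where}\quad\bS\bw=(T^*v,-Tx).
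\end{align*}
Each of the $m+3s$ factors of $\bP$ is monotone. By the Cauchy--Schwarz
inequality,
\[
\|Tx\|\leq\|T(x_1,0)\|+\|T(0,x_2)\|\leq\sqrt\lambda\,\|x_1\|+\sqrt\mu\,\|x_2\|
\leq\sqrt{\lambda+\mu}\,\|x\|.
\]
Since $\|\bS\|\leq\|T\|$ and $\scal{\bw}{\bS\bw}=0$, the operator $\bQ$ is
$\beta$-Lipschitzian and monotone. In particular, $\bP+\bQ$ is monotone.

A point $\bw$ belongs to $Z=\zer(\bP+\bQ)$ exactly when, for all $i$ and $k$,
\begin{equation}\label{e:Z}
\begin{aligned}
&z_i-\textstyle\sum_kL_{k,i}^*N_k^*v_1^k\in A_ix_1^i+C_ix_1,
&\qquad&M_k^*v_2^k=N_k^*v_1^k,\\
&v_1^k\in D_kN_k\big(\textstyle\sum_iL_{k,i}x_1^i-r_k-x_2^k\big),
&&v_2^k\in B_kM_kx_2^k.
\end{aligned}
\end{equation}
For $\overline x=x_1$, the second line of \eqref{e:system} says that
$\overline v_k=M_k^*v_2^k=N_k^*v_1^k$ for some $x_2^k,v_1^k,v_2^k$ satisfying
the second line of \eqref{e:Z}. Hence
\begin{equation}\label{e:Omega}
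\Omega=\big\{\big(x_1,(N_k^*v_1^k)_k\big)\mid\bw\in Z\big\},
\quad\text{and so}\quad Z\neq\varnothing.
\end{equation}

For $\gamma>0$, let $\bJ_\gamma\colon\KK\to\KK$ send a coordinate $\xi$ in
$\HH_i$, $\GG_k$, $\XX_k$, $\YY_k$ to, respectively,
\[
J_{\gamma A_i}(\xi+\gamma z_i),\quad \xi,\quad
\xi-\gamma\big(N_kr_k+J_{\gamma^{-1}D_k}(\gamma^{-1}\xi-N_kr_k)\big),\quad
\xi-\gamma J_{\gamma^{-1}B_k}(\gamma^{-1}\xi).
\]
Then
\begin{equation}\label{e:J}
(\forall\bs\in\KK)\quad\gamma^{-1}(\bs-\bJ_\gamma\bs)\in\bP(\bJ_\gamma\bs).
\end{equation}
This is immediate in $\HH_i$ and $\GG_k$. In $\XX_k$, the equality
$\eta=J_{\gamma^{-1}D_k}(\gamma^{-1}\xi-N_kr_k)$ means that
$\eta\in D_k^{-1}(\xi-\gamma(N_kr_k+\eta))$, which is the required inclusion;
the case of $\YY_k$ is the same without the shift.

Omitting a superscript to denote the whole family, put
\begin{align*}
\bw_n&=(x_{1,n},x_{2,n},v_{1,n},v_{2,n}),&
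\ba_n&=(a_{1,1,n},-a_{1,2,n},-a_{2,1,n},-a_{2,2,n}),\\
\bs_n&=(s_{1,1,n},p_{1,2,n},s_{2,1,n},s_{2,2,n}),&
\bb_n&=(b_{1,1,n},0,-\gamma_nb_{2,1,n},-\gamma_nb_{2,2,n}),\\
\bp_n&=(p_{1,1,n},p_{1,2,n},p_{2,1,n},p_{2,2,n}),&
\bc_n&=(c_{1,1,n},-c_{1,2,n},-c_{2,1,n},-c_{2,2,n}).
\end{align*}
Then $\sum_n(\|\ba_n\|^2+\|\bb_n\|+\|\bc_n\|)<+\infty$, and \eqref{e:algo} reads
\begin{equation}\label{e:fbf}
\begin{gathered}
\bs_n=\bw_n-\gamma_n(\bQ\bw_n+\ba_n),\qquad\bp_n=\bJ_{\gamma_n}\bs_n+\bb_n,\\
\bw_{n+1}=\bw_n-\bs_n+\bp_n-\gamma_n(\bQ\bp_n+\bc_n).
\end{gathered}
\end{equation}

\emph{The basic inequality.} Given $\bw,\ba\in\KK$ and
$\gamma\in\,]0,(1-\varepsilon)/\beta]$, set
\begin{equation}\label{e:step}
\bs=\bw-\gamma(\bQ\bw+\ba),\quad\by=\bJ_\gamma\bs,\quad
\bu=\gamma^{-1}(\bs-\by)+\bQ\by,\quad\bt=\bw-\gamma\bu.
\end{equation}
By \eqref{e:J}, $\bu\in(\bP+\bQ)\by$. Since
$\bt-\by=\gamma(\bQ\bw-\bQ\by+\ba)$, convexity of the square gives
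\[
\|\bt-\by\|^2\leq\Big((1-\varepsilon)\|\bw-\by\|
+\varepsilon\,\frac{\|\ba\|}{\varepsilon\beta}\Big)^2
\leq(1-\varepsilon)\|\bw-\by\|^2+\frac{\|\ba\|^2}{\varepsilon\beta^2}.
\]
Inserting this into the identity
$2\scal{\by-\bh}{\bw-\bt}=\|\bw-\bh\|^2-\|\bt-\bh\|^2+\|\bt-\by\|^2-\|\bw-\by\|^2$,
we obtain, for \emph{every} $\bh\in\KK$,
\begin{equation}\label{e:key}
\boxed{\;2\gamma\scal{\by-\bh}{\bu}+\varepsilon\|\bw-\by\|^2
\leq\|\bw-\bh\|^2-\|\bt-\bh\|^2+\frac{\|\ba\|^2}{\varepsilon\beta^2}.\;}
\end{equation}

\ref{i}\&\ref{ii}: Let $\by_n,\bu_n,\bt_n$ be given by \eqref{e:step} for
$(\bw,\ba,\gamma)=(\bw_n,\ba_n,\gamma_n)$. By \eqref{e:fbf},
$\bp_n=\by_n+\bb_n$ and
\[
e_n:=\|\bw_{n+1}-\bt_n\|=\|\bb_n-\gamma_n(\bQ\bp_n-\bQ\by_n+\bc_n)\|
\leq2\|\bb_n\|+\|\bc_n\|/\beta,
\]
so $\sum_ne_n<+\infty$. Fix $\bh\in Z$ and set
\[
\sigma_n=\sum_{l\geq n}\frac{\|\ba_l\|^2}{\varepsilon\beta^2},\qquad
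\rho_n=\sqrt{\|\bw_n-\bh\|^2+\sigma_n},\qquad
\tau_n=\sqrt{\|\bt_n-\bh\|^2+\sigma_{n+1}}.
\]
The right-hand side of \eqref{e:key} is now $\rho_n^2-\tau_n^2$. Both terms on
the left are nonnegative, because $\bP+\bQ$ is monotone. Thus
$\tau_n\leq\rho_n$, and the triangle inequality in $\KK\oplus\RR$ gives
\[
\rho_{n+1}\leq\tau_n+e_n\leq\rho_n+e_n.
\]
Hence $\rho_n+\sum_{l\geq n}e_l$ is nonincreasing, so $(\rho_n)$ converges and
is bounded by $R=\rho_0+\sum_le_l$. As $\sigma_n\to0$,
\begin{equation}\label{e:lim}
(\|\bw_n-\bh\|)_{n\in\NN}\ \text{converges}.
\end{equation}
Moreover,
$\rho_n^2-\tau_n^2\leq2R(\rho_n-\tau_n)\leq2R(\rho_n-\rho_{n+1}+e_n)$.
Summing \eqref{e:key} therefore yields
\begin{equation}\label{e:sum}
\sum_n\Big(2\gamma_n\scal{\by_n-\bh}{\bu_n}+\varepsilon\|\bw_n-\by_n\|^2\Big)
\leq2R^2.
\end{equation}
In particular, $\bw_n-\bp_n=(\bw_n-\by_n)-\bb_n$ is square summable.

\ref{iii}: By \eqref{e:lim}, $(\bw_n)$ is bounded. By \eqref{e:sum},
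$\bw_n-\by_n\to0$ and, since $\gamma_n\geq\varepsilon$,
\[
\bu_n=\gamma_n^{-1}(\bw_n-\by_n)-(\bQ\bw_n-\bQ\by_n)-\ba_n\to0.
\]
Let $\bw$ be the weak limit of a subsequence of $(\bw_n)$, and let
$\by,\bu,\bt$ be given by \eqref{e:step} for this $\bw$, with $\ba=0$ and
$\gamma=\gamma_0$. Monotonicity gives $\scal{\by-\by_n}{\bu-\bu_n}\geq0$, and
passing to the limit along the subsequence gives $\scal{\by-\bw}{\bu}\geq0$.
Now \eqref{e:key} with $\bh=\bw$ yields
\[
\varepsilon\|\bw-\by\|^2\leq-\gamma_0^2\|\bu\|^2.
\]
So $\by=\bw$ and $\bu=0$. Since $\bu\in(\bP+\bQ)\by$, we conclude that
$\bw\in Z$.

If $\bw$ and $\bw'$ are two such limits, \eqref{e:lim} applies to both, and thus
\[
2\scal{\bw_n}{\bw-\bw'}=\|\bw_n-\bw'\|^2-\|\bw_n-\bw\|^2+\|\bw\|^2-\|\bw'\|^2
\]
converges. Comparing the two subsequences gives
$\scal{\bw}{\bw-\bw'}=\scal{\bw'}{\bw-\bw'}$, that is, $\bw=\bw'$. Hence
$\bw_n\weakly\overline{\bw}$ for some $\overline{\bw}\in Z$, and \ref{iii}
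follows from \eqref{e:Z} and \eqref{e:Omega}.

\ref{iv}--\ref{viii}: Set $\by_n^*=\bu_n-\bQ\by_n\in\bP\by_n$ and
$\overline{\bw}^*=-\bQ\overline{\bw}\in\bP\overline{\bw}$. Let $\alpha$ index
the $m+3s$ coordinates of $\KK$, and let $y_{1,n}$ be the component of $\by_n$
in $\HH$. Since $\bS$ is linear and skew,
\begin{equation}\label{e:split}
\scal{\by_n-\overline{\bw}}{\bu_n}
=\sum_\alpha\scal{(\by_n-\overline{\bw})_\alpha}{(\by_n^*-\overline{\bw}^*)_\alpha}
+\scal{y_{1,n}-\overline x_1}{Cy_{1,n}-C\overline x_1}.
\end{equation}
The left-hand side tends to $0$, by \eqref{e:sum} with $\bh=\overline{\bw}$ and
$\gamma_n\geq\varepsilon$. Every term on the right is nonnegative by
monotonicity, so every term tends to $0$. Each hypothesis bounds one of these
terms from below by $\phi(\|\pi(\by_n-\overline{\bw})\|)$, where $\phi$ is a
modulus and $\pi$ is the projection onto the component whose convergence is
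asserted. In \ref{iv}, \ref{vii} and \ref{viii}, this is the term of the
coordinate $\HH_i$, $\XX_k$ and $\YY_k$, respectively (the shifts $z_i$ and
$N_kr_k$ cancel in $\by_n^*-\overline{\bw}^*$). In \ref{v} and \ref{vi}, it is
the last term. Thus $\pi\by_n\to\pi\overline{\bw}$ and, since
$\bw_n-\by_n\to0$, also $\pi\bw_n\to\pi\overline{\bw}$.
\end{proof}

\begin{remark}\label{r:credit}
The proof draws on the following earlier ideas.
\begin{enumerate}
\item The pair $(\bP,\bQ)$ comes from the monotone-plus-skew model of
\cite{BAC,Com}. The auxiliary variable $x_2$ and the bound on $\|T\|$ are those
of \cite{BeC}, as extended in \cite{DV}.
\item For $\ba=0$, \eqref{e:key} is Tseng's estimate \cite{Tseng} in the
extragradient form of Solodov and Svaiter \cite{SS}; see \cite[Lemma~2.9]{Sva}.
A version that keeps the scalar product and allows any $\bh$ is
\cite[Lemma~A.1]{AM}, credited there to Svaiter. The summation is of the usual
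quasi-Fej\'er type, and the uniqueness of the cluster point is Opial's argument
\cite{Opial}.
\item Testing a point against its own forward-backward step is the argument for
the easy implication in Minty's theorem, with $\Id-\gamma\bQ$ in place of $\Id$.
That implication was extended to strictly monotone operators in place of $\Id$
by Mart\'{\i}nez-Legaz; see \cite[Fact~2.1(ii)]{BWY}.
\item Errors that are not absolutely summable are known to be admissible in
other proximal schemes with a correction step; see \cite{CKZ} and
\cite[Remark~4.4(i)]{BuC}.
\end{enumerate}
The simplification lies in applying \eqref{e:key} to the perturbed step itself
and in drawing every conclusion from it, with $\bh$ taken in turn to be a zero,
a cluster point, and the limit.
\end{remark}

\begin{remark}
Two comments on the hypotheses are in order.
\begin{enumerate}
\item Formula \eqref{e:beta} was used only to bound the Lipschitz constant of
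$\bQ$. Any positive Lipschitz constant of $\bQ$ can serve as $\beta$.
\item The summability exponents cannot be increased. Take $m=s=1$, all spaces
equal to $\RR$, all operators and $z_1,r_1$ equal to zero, and $\nu_0=1$. Then
\[
x^1_{1,n}-p^1_{1,1,n}=\gamma_na^1_{1,1,n}-b^1_{1,1,n},\qquad
x^1_{1,n+1}=x^1_{1,n}+b^1_{1,1,n}-\gamma_nc^1_{1,1,n}.
\]
If $a^1_{1,1,n}$ is the only error, assertion \ref{i} holds exactly when it is
square summable. If the only error is $b^1_{1,1,n}=1/(n+1)$, or
$c^1_{1,1,n}=1/(n+1)$, the iterates are unbounded.
\end{enumerate}
\end{remark}

\section{Applications to minimization problems}\label{s:3}

We now specialize Theorem~\ref{t:main} to the variational problem of
\cite[Section~3]{DV}. Let $\Gamma_0(\HH)$ be the set of proper lower
semicontinuous convex functions on $\HH$. We write $f^*$ for the conjugate of
$f$, and $(f\vuo g)(x)=\inf_y(f(y)+g(x-y))$. The following facts are standard
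\cite{BC}. If $f\in\Gamma_0(\HH)$, then $\partial f$ is maximally monotone,
$J_{\partial f}=\prox_f$, and $(\partial f)^{-1}=\partial f^*$. Moreover, the
Fenchel--Young inequality $f(x)+f^*(u)\geq\scal xu$ holds, with equality exactly
when $u\in\partial f(x)$. The function $f$ is uniformly convex at a point $x$ of
its domain if, for some modulus $\phi$, all $y$ and all $\theta\in\,]0,1[$,
\begin{equation}\label{e:uc}
f(\theta x+(1-\theta)y)+\theta(1-\theta)\phi(\|x-y\|)
\leq\theta f(x)+(1-\theta)f(y).
\end{equation}

\begin{problem}\label{prob2}
Keep the spaces, vectors and linear operators of Problem~\ref{prob}. Let
$f_i\in\Gamma_0(\HH_i)$, $g_k\in\Gamma_0(\YY_k)$, $\ell_k\in\Gamma_0(\XX_k)$, and
let $\varphi\colon\HH\to\RR$ be convex with a $\nu_0$-Lipschitzian gradient. Put
$f(x)=\sum_if_i(x_i)$, $z=(z_i)_i$, $L_kx=\sum_iL_{k,i}x_i$,
$\hat g_k=g_k\circ M_k$ and $\hat\ell_k=\ell_k\circ N_k$. The primal and dual
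problems are
\begin{align}
&\underset{x\in\HH}{\text{minimize}}\quad f(x)+\varphi(x)-\scal xz
+\sum_k(\hat\ell_k\vuo\hat g_k)(L_kx-r_k),\label{e:primal}\\
&\underset{v\in\GG}{\text{minimize}}\quad
(\varphi^*\vuo f^*)\Big(z-\sum_kL_k^*v_k\Big)
+\sum_k\big(\hat\ell_k^*(v_k)+\hat g_k^*(v_k)+\scal{v_k}{r_k}\big).\label{e:dual}
\end{align}
\end{problem}

\begin{corollary}
In Problem~\ref{prob2}, set $A_i=\partial f_i$, $B_k=\partial g_k$,
$D_k=\partial\ell_k$ and $C=\nabla\varphi$, so that the resolvents in
\eqref{e:algo} are proximity operators. Under the hypotheses of
Theorem~\ref{t:main}, its assertions \ref{i}--\ref{iii} hold, $\overline x_1$
solves \eqref{e:primal}, and $\overline v=(N_k^*\overline v_{1,k})_k$ solves
\eqref{e:dual}. If $f_i$, $\varphi$, $\ell_k^*$ or $g_k^*$ is uniformly convex at
$\overline x_{1,i}$, $\overline x_1$, $\overline v_{1,k}$ or $\overline v_{2,k}$,
respectively, then the convergence to that point is strong.
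\end{corollary}

\begin{proof}
These operators meet the requirements of Problem~\ref{prob}, so
Theorem~\ref{t:main} applies. Put $\overline u=\nabla\varphi(\overline x_1)$. By
\eqref{e:Z} and the definition of a subgradient, $\hat\ell_k$ and $\hat g_k$ are
proper and
\begin{equation}\label{e:sub}
z-\sum_kL_k^*\overline v_k-\overline u\in\partial f(\overline x_1),\qquad
\overline v_k\in\partial\hat\ell_k(L_k\overline x_1-r_k-\overline x_{2,k})
\cap\partial\hat g_k(\overline x_{2,k}).
\end{equation}
In each infimal convolution, the two functions have affine minorants with a
common slope, namely $\overline v_k$ or $\overline x_1$, so the value $-\infty$
does not occur. The two objectives are therefore $\inf_y\Phi(x,y)$ and
$\inf_u\Psi(v,u)$, where
\begin{align*}
\Phi(x,y)&=f(x)+\varphi(x)-\scal xz
+\sum_k\big(\hat\ell_k(L_kx-r_k-y_k)+\hat g_k(y_k)\big),\\
\Psi(v,u)&=f^*\Big(z-\sum_kL_k^*v_k-u\Big)+\varphi^*(u)
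+\sum_k\big(\hat\ell_k^*(v_k)+\hat g_k^*(v_k)+\scal{v_k}{r_k}\big).
\end{align*}
Adding the Fenchel--Young inequalities for $f,\varphi,\hat\ell_k,\hat g_k$ gives
$\Phi(x,y)+\Psi(v,u)\geq0$. By \eqref{e:sub}, equality holds at
$(x,y,v,u)=(\overline x_1,(\overline x_{2,k})_k,\overline v,\overline u)$. Hence
$\overline x_1$ and $\overline v$ are minimizers.

Finally, suppose that a function $f$ satisfies \eqref{e:uc}, and let
$u\in\partial f(x)$ and $v\in\partial f(y)$. The two subgradient inequalities at
the midpoint, followed by \eqref{e:uc} with $\theta=1/2$, give
\[
\scal{x-y}{u-v}\geq2f(x)+2f(y)-4f\Big(\frac{x+y}{2}\Big)\geq\phi(\|x-y\|).
\]
Thus $\partial f$ is uniformly monotone at $x$, and the last claim follows from
assertions \ref{iv}, \ref{v}, \ref{vii} and \ref{viii} of Theorem~\ref{t:main}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AM} M. Marques Alves and R. T. Marcavillaca, On inexact relative-error
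hybrid proximal extragradient, forward-backward and Tseng's modified
forward-backward methods with inertial effects, arXiv:1812.02138, 2018.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{BWY} H. H. Bauschke, X. Wang, and L. Yao, General resolvents for
monotone operators: characterization and extension, arXiv:0810.3905, 2008.

\bibitem{BeC} S. Becker and P. L. Combettes, An algorithm for splitting parallel
sums of linearly composed monotone operators, with applications to signal
recovery, \emph{J. Nonlinear Convex Anal.} 15 (2014), 137--159; arXiv:1305.5828.

\bibitem{BAC} L. M. Brice\~no-Arias and P. L. Combettes, A monotone+skew
splitting model for composite monotone inclusions in duality, \emph{SIAM J.
Optim.} 21 (2011), 1230--1250; arXiv:1011.5517.

\bibitem{BuC} M. N. B\`ui and P. L. Combettes, Warped proximal iterations for
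monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315;
arXiv:1908.07077.

\bibitem{CKZ} Y. J. Cho, S. M. Kang, and H. Zhou, Approximate proximal point
algorithms for finding zeroes of maximal monotone operators in Hilbert spaces,
\emph{J. Inequal. Appl.} 2008, Article ID 598191.

\bibitem{Com} P. L. Combettes, Systems of structured monotone inclusions:
duality, algorithms, and applications, \emph{SIAM J. Optim.} 23 (2013),
2420--2447. Equation numbers refer to arXiv:1212.6631.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm
for solving inclusions with mixtures of composite, Lipschitzian, and
parallel-sum type monotone operators, \emph{Set-Valued Var. Anal.} 20 (2012),
307--330.

\bibitem{DV} Dinh D\~ung and B. C. V\~u, A splitting algorithm for system of
composite monotone inclusions, arXiv:1308.2778, August 2013.

\bibitem{Le} B. K. Le, M. T. Tran, T. T. T. Pham, and K. T. Vo, Reducing the
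Lipschitz constant in Tseng algorithm and the convergence analysis,
arXiv:2609.29552, 2026.

\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive
approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73
(1967), 591--597.

\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal
monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{Sva} B. F. Svaiter, A class of Fej\'er convergent algorithms,
approximate resolvents and the hybrid proximal-extragradient method,
arXiv:1204.1353, 2012.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for
maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
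\end{thebibliography}
\end{document}
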